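# Worst-case inputs for null-space-preserving sparsification of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jhurani's sparsification replaces a matrix $A$ by a matrix $X$ that has prescribed zeros, preserves both null-spaces, and minimizes a two-sided relative misfit. We ask which inputs are the hardest when the positions of the zeros are also chosen optimally. For an $n\times n$ Hadamard matrix, $an$ zeros cost a misfit of exactly $a$. We show that the worst case is larger by a logarithmic factor, and we determine that factor.

Let $a$ be an integer and $R=n/a$. Over complex $n\times n$ matrices of any rank with condition number at most $K$, the worst-case misfit for $an$ zeros is asymptotic to
$$
a\,\frac{\ln K}{\pi}\,\sin\!\Big(\frac{\pi}{2}\min\Big(1,\frac{\ln R}{\ln K}\Big)\Big)
$$
as $K$ and $R$ tend to infinity. With no bound on the condition number it is asymptotic to $\frac a2\ln R$, and this also holds over non-singular matrices. In addition, every $n\times n$ matrix can be given any number $k\le n^2$ of zeros with misfit at most $\sqrt k$.

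**Keywords:** Sparsification, Moore–Penrose pseudoinverse, Hadamard matrix, Matrix phases, Random matrices

## 1. Introduction

We study the worst case of the sparsification problem of Jhurani [1, 2], which grew out of preconditioning for high-order finite elements [3]. Given a matrix $A$ and a sparsity pattern, one minimizes the misfit
$$
J(X;A)=\tfrac12\|(X-A)A^\dagger\|_F^2+\tfrac12\|A^\dagger(X-A)\|_F^2
$$
over the matrices $X$ that have this pattern and preserve the left and right null-spaces of $A$. Most work on entrywise sparsification measures $X-A$ in an unweighted norm [4, 5, 6]. Hadamard matrices supply hard instances there [5, 6], and [1] also names them as poor candidates for its method.

Are Hadamard matrices the worst inputs for $J$? If not, how much harder can ill-conditioning make the problem? The closest earlier result that we know is the a priori bound in [1, Section 4.2]. It applies to non-singular matrices and magnitude-based patterns, it grows like $\kappa(A)^2$, and it has no accompanying lower bound.

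Our main result answers both questions. Let $M(n,k,K)$ be the worst case, over complex $n\times n$ matrices with $\kappa(A)=\|A\|_2\|A^\dagger\|_2\le K$, of the least misfit attainable with $k$ zeros. Define
$$
\Psi(K,R)=
\begin{cases}
\dfrac{\ln K}{\pi}, & 1\le K\le R,\\[2mm]
\dfrac{\ln K}{\pi}\sin\Big(\dfrac{\pi\ln R}{2\ln K}\Big), & R<K<\infty,\\[2mm]
\dfrac{\ln R}{2}, & K=\infty .
\end{cases}
$$
For all integers $1\le a\le n$ and all $K\in[1,\infty]$, with $\Psi=\Psi(K,n/a)$, we prove that
$$
\Psi-C\ln(2+\Psi)\ \le\ \frac{M(n,an,K)}{a}\ \le\ \Psi+4, \tag{1}
$$
where $C$ is an absolute constant. The corresponding ratio for a Hadamard matrix is $1$. Thus the cost of ill-conditioning first grows like $\frac1\pi\ln K$ and then saturates at $\frac12\ln(n/a)$.

The bounds (1) give the order of magnitude of $M$ for every $k\ge n$. They give the leading constant when $K$ and $n/a$ are both large. For outputs in which most entries vanish, we add the bound $M(n,k,K)\le\sqrt k$.

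These results describe the limits of the misfit and do not provide a new preconditioner. The upper bound in (1) is obtained by setting whole rows to zero. The lower bound holds for every pattern, and its proof shows that on the worst inputs nearly all zeros must lie in zero rows or columns. Those inputs are complex and rank-deficient. When $K=\infty$ they can be replaced by non-singular ones.

Several tools come from earlier work. We use the phases of a sectorial matrix [7] and contour integrals of the kind introduced by Bode [8]. The lower bound combines a net with a small-ball estimate, as in the invertibility theory of random matrices [9]. Linear dependencies among the entries of matrices with generic row and column spaces are studied in [10]; we need a quantitative statement about such matrices and prove it directly. The square-root bound uses volume sampling [11], with an expectation formula of the type found in [12].

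The paper is organized as follows. Section 2 poses the problem. Sections 3 and 4 prove the upper and lower bounds in (1). Section 5 proves the square-root bound, and Section 6 gives two consequences and the cases left open.

## 2. A worst-case problem for sparsification

### 2.1. Notation

Let $A\in\mathbb C^{n\times n}$ have rank $r\ge1$ and thin singular value decomposition $U\Sigma V^*$, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ and $\sigma_1\ge\dots\ge\sigma_r>0$. We call $X$ *admissible* if $\mathcal N(A)\subseteq\mathcal N(X)$ and $\mathcal N(A^*)\subseteq\mathcal N(X^*)$. The admissible matrices are those of the form $X=U(\Sigma-E)V^*$ with $E\in\mathbb C^{r\times r}$. As in [1, Section 2.6], substitution gives
$$
J(X;A)=\|E\|_\Sigma^2:=\tfrac12\|E\Sigma^{-1}\|_F^2+\tfrac12\|\Sigma^{-1}E\|_F^2=\sum_{l,m}\frac{|E_{lm}|^2}{h_{lm}},
\qquad h_{lm}:=\frac{2\sigma_l^2\sigma_m^2}{\sigma_l^2+\sigma_m^2}. \tag{2}
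$$

The submatrix of $Z$ with rows in $\mathcal I$ is $Z_{\mathcal I}$, and $Z|_S$ is the vector of entries in a set $S$ of positions. The semidefinite order is $\preceq$, and $\mathrm i$ is the imaginary unit. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2. The worst-case misfit

**Definition 2.1.** For $1\le k\le n^2$, let $J_k(A)$ be the minimum of $J(X;A)$ over admissible $X$ with at least $k$ zero entries. Set
$$
M(n,k,K)=\sup\{J_k(A):\ 0\ne A\in\mathbb C^{n\times n},\ \kappa(A)\le K\}.
$$

We write $R=n/a$ and $Q=\min(K,R)$. Let $\vartheta=\pi/2$ if $K\le R$, and $\vartheta=\pi\ln R/(2\ln K)$ otherwise. Then
$$
\Psi=\frac{\sin\vartheta}{2\vartheta}\ln Q,\qquad \frac1\pi\ln Q\le\Psi\le\frac12\ln Q, \tag{3}
$$
where $\sin\vartheta/\vartheta$ is read as $1$ at $\vartheta=0$. In particular, $\Psi$ is non-decreasing in $K$.

### 2.3. Hadamard matrices

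Suppose that $A^*A=nI$ and $|A_{ij}|=1$ for all $i,j$. The Fourier matrix is an example for every $n$. Then $J(X;A)=\|X-A\|_F^2/n$, so $J_k(A)=k/n$. Hence
$$
M(n,k,K)\ge k/n. \tag{4}
$$

**Remark 2.2.** For the one-term misfit $\|(X-A)A^\dagger\|_F^2$ with $an$ zeros, Hadamard matrices are exactly the worst inputs. They cost $a$. For any $A$, let $\Pi$ be the orthogonal projector onto the span of $AA^\dagger e_1,\dots,AA^\dagger e_a$. Then $X=(I-\Pi)A$ is admissible, its first $a$ rows vanish, and $\|(X-A)A^\dagger\|_F^2\le a$. The logarithm in (1) therefore comes from using both terms together.

## 3. An upper bound for the worst-case misfit

We express the cost of $a$ zero rows as an integral of sines of certain angles. A second integral controls the sum of those angles, and concavity of the sine then produces $\Psi$.

### 3.1. The cost of zero rows

Let $x_1,\dots,x_r$ span $\mathbb C^a$, and let $\lambda_1\ge\dots\ge\lambda_r>0$. Define
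$$
F(z)=\sum_{l=1}^r\frac{\lambda_l}{\lambda_l+z}\,x_lx_l^*,\qquad
\Phi(\lambda)=\frac12\sum_{l=1}^r x_l^*F(\lambda_l)^{-1}x_l .
$$

**Lemma 3.1.** *Let $|\mathcal I|=a$, and let $U_{\mathcal I}$ have rank $a$ and columns $x_1,\dots,x_r$. The least misfit of an admissible $X$ with $X_{\mathcal I}=0$ is $\Phi(\sigma_1^2,\dots,\sigma_r^2)$.*

*Proof.* The constraint is $\sum_mE_{ml}x_m=\sigma_lx_l$ for each $l$. By (2), the problem separates into one least-norm problem for each column of $E$. The $l$-th minimum is
$$
\sigma_l^2\,x_l^*\Big(\sum_mh_{ml}x_mx_m^*\Big)^{-1}x_l,
$$
and the matrix in parentheses equals $2\sigma_l^2F(\sigma_l^2)$. ∎

### 3.2. Two phase integrals

For $\omega>0$ we have $F(\mp\mathrm i\omega)=F_1\pm\mathrm iF_2$, where
$$
F_1=\sum_l\frac{\lambda_l^2}{\lambda_l^2+\omega^2}x_lx_l^*,\qquad
F_2=\sum_l\frac{\lambda_l\omega}{\lambda_l^2+\omega^2}x_lx_l^* .
$$
Both matrices are positive definite. Write the eigenvalues of $F_1^{-1}F_2$ as $\tan\phi_j(\omega)$, with $\phi_j\in(0,\pi/2)$ and $1\le j\le a$. The $\phi_j$ are the phases of $F(-\mathrm i\omega)$ in the sense of [7]. Comparing the two sums term by term gives
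$$
\omega/\lambda_1\le\tan\phi_j(\omega)\le\omega/\lambda_r. \tag{5}
$$

**Lemma 3.2.** *For every $\tau>0$,*
$$
\Phi(\lambda)=\frac a2+\frac1{2\pi}\int_0^\infty\sum_j\sin2\phi_j\,\frac{d\omega}{\omega}, \tag{6}
$$
$$
\int_0^\infty\sum_j2\phi_j\,\frac{\tau^2}{\tau^2+\omega^2}\,\frac{d\omega}{\omega}=\pi\ln\frac{\det F(0)}{\det F(\tau)}. \tag{7}
$$

*Proof.* For $\operatorname{Re}z\ge0$, the Hermitian part of $F(z)$ is positive definite, so $F(z)$ is invertible. We integrate counterclockwise around the region $\{\operatorname{Re}z>0,\ \delta<|z|<1/\delta\}$ and let $\delta\to0$.

For (6), the integrand is $g(z)/z$, where $g(z)=\operatorname{tr}\big(F(z)^{-1}F(-z)\big)$. Its poles in the region are among the $\lambda_l$, and the residues sum to $-2\Phi(\lambda)$. Since $g(0)=a$ and $g(z)\to-a$ at infinity, each arc contributes $-\pi\mathrm ia$. Since $g(\pm\mathrm i\omega)=\sum_je^{\pm2\mathrm i\phi_j}$, the imaginary axis contributes $-2\mathrm i\int_0^\infty\sum_j\sin2\phi_j\,d\omega/\omega$. The residue theorem gives (6).

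For (7), let $f$ be the branch of $\log\det F$ that is real at $0$, and integrate $f(z)\tau^2/\big(z(\tau^2-z^2)\big)$. The residue at $\tau$ is $-f(\tau)/2$. The small arc contributes $-\pi\mathrm if(0)$, and the large arc contributes nothing because $f(z)=O(\ln|z|)$. Finally,
$$
\det F(\mp\mathrm i\omega)=\det F_1\prod_j(1\pm\mathrm i\tan\phi_j),
$$
so continuity from $\omega=0$ gives $f(-\mathrm i\omega)-f(\mathrm i\omega)=2\mathrm i\sum_j\phi_j$. The axis thus contributes $\mathrm i$ times the left side of (7), and the identity follows. ∎

By (5), $\sin2\phi_j\le2\omega\lambda_r/(\lambda_r^2+\omega^2)$ for $\omega\le\lambda_r$. The same bound with $\lambda_1$ holds for $\omega\ge\lambda_1$. Each of these two ranges contributes at most $\pi a/2$ to the integral in (6). Therefore
$$
\Phi(\lambda)\le a+\frac1{2\pi}\int_{\lambda_r}^{\lambda_1}\sum_j\sin2\phi_j\,\frac{d\omega}{\omega}. \tag{8}
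$$

**Remark 3.3.** Bounding the sines in (8) by one shows that *any* $a$ rows can be set to zero with misfit at most $a\big(1+\frac1\pi\ln\kappa(A)\big)$. If the rows are dependent, apply Lemma 3.1 to a maximal independent subset.

### 3.3. Choice of the rows

**Theorem 3.4.** *For integers $1\le a\le n$ and $K\in[1,\infty]$,*
$$
M(n,an,K)\le a\big(\Psi(K,n/a)+4\big).
$$

*Proof.* Fix $A$ with $\kappa(A)\le K$. By monotonicity of $\Psi$ we may assume $K<\infty$. If $r\le a$, take $X=0$, whose misfit is $r$.

Suppose $r>a$. For a set $\mathcal I$ of $a$ rows, let $x_l$ be the columns of $U_{\mathcal I}$. The Cauchy–Binet formula gives
$$
\sum_{\mathcal I}\det\Big(\sum_{l\le r}x_lx_l^*\Big)=\binom ra,\qquad
\sum_{\mathcal I}\det\Big(\sum_{l\le a}x_lx_l^*\Big)=1 .
$$
So we can choose $\mathcal I$ such that the second determinant is positive and the first is at most $\binom ra$ times the second.

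Set $\lambda_l=\min(\sigma_l^2,\sigma_a^2)$. Each term of $\Phi(\sigma^2)$, including the factor $\frac12$, is at most $1$, because $F(\sigma_l^2)\succeq\frac12x_lx_l^*$. For $l>a$, replacing $\sigma^2$ by $\lambda$ decreases the matrix $F(\sigma_l^2)$ and so increases the $l$-th term. Hence
$$
J_{an}(A)\le\Phi(\sigma^2)\le a+\Phi(\lambda).
$$

From now on $F$ is formed from $\lambda$. We have $F(\lambda_1)\succeq\frac12\sum_{l\le a}x_lx_l^*$, so
$$
\frac{\det F(0)}{\det F(\lambda_1)}\le2^a\binom ra\le(2eR)^a .
$$
Apply (7) with $\tau=\lambda_1$. Since $\sum_j2\phi_j\le\pi a$,
$$
\int_0^{\lambda_1}\sum_j2\phi_j\,\frac{d\omega}{\omega}
\le\pi a\ln(2eR)+\pi a\int_0^{\lambda_1}\frac{\omega\,d\omega}{\lambda_1^2+\omega^2}
\le\pi a(\ln R+3).
$$

Concavity gives $\sin y\le(\sin\vartheta-\vartheta\cos\vartheta)+y\cos\vartheta$ on $[0,\pi]$, and both coefficients are non-negative. Insert this in (8) and use $\ln(\lambda_1/\lambda_r)\le2\ln K$:
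$$
\Phi(\lambda)\le a+\frac{a\ln K}{\pi}(\sin\vartheta-\vartheta\cos\vartheta)+\frac a2(\ln R+3)\cos\vartheta .
$$
Either $\cos\vartheta=0$ or $\vartheta\ln K=\frac\pi2\ln R$. In both cases the right side is at most $a(\Psi+\frac52)$. ∎

## 4. A matching lower bound

We construct a random matrix whose singular values follow a power law after an initial plateau. We first show that an output of small misfit has few zeros outside its zero rows and columns. We then bound the cost of those rows and columns from below.

### 4.1. The input matrix

Throughout Sections 4.1–4.4, $Q$ exceeds a sufficiently large absolute constant. We put $L=\lceil\ln R\rceil$ and assume $\ln K\le L^2$. Both assumptions are removed in Section 4.5. Set
$$
\alpha=\frac{\ln K}{\ln Q}=\frac{\pi}{2\vartheta}\ge1,\qquad \epsilon=L^{-2},\qquad u=aL^3,\qquad t=aL^9 .
$$
The remaining parameters depend on the size of $K$.

- **Case (a), $K\le R^{1/4}$.** Take $\Gamma=1$ and $r=t\lfloor K/2\rfloor$.
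- **Case (b), $K>R^{1/4}$.** Take $\Gamma=L^{20}$ and $r=t\lfloor Q/L^{30}\rfloor$.

In this section $\Sigma$ is the diagonal matrix with entries
$$
\sigma_l=1\quad(l\le t),\qquad \sigma_l=\Gamma^{-1}(t/l)^\alpha\quad(t<l\le r),
$$
and $h_{lm}$ and $\|\cdot\|_\Sigma$ are formed from it as in (2). In both cases,
$$
3t\le r\le nL^{-21},\qquad 1+\ln(r/t)\le L,\qquad \sigma_1/\sigma_r\le K/2,\qquad \sum_l\sigma_l^2\le2t .
$$

Let $G,H\in\mathbb C^{n\times r}$ have independent standard complex Gaussian entries, and let
$$
A=G\Sigma H^* .
$$
Let $\Omega$ be the event that the following properties hold.

- **G-1.** $\|G^*G-nI\|_2\le\epsilon n$ and $\|H^*H-nI\|_2\le\epsilon n$.
- **G-2.** Any $r$ rows of $G$ are linearly independent, and so are any $r$ rows of $H$.
- **G-3.** Form a matrix from at most $u$ of the $2n$ rows of $G$ and $H$, and call its columns $z_1,\dots,z_r$. Then $\|\sum_{l\le s}z_lz_l^*-sI\|_2\le\epsilon s$ for all $t\le s\le r$.

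We use the following standard estimate [13, Theorem 5.39 and Remark 5.40]. For an $N\times q$ standard Gaussian matrix $Z$ and $0<\epsilon<1$,
$$
\mathbb P\big(\|Z^*Z-NI\|_2>\epsilon N\big)\le2\exp(Cq-c\epsilon^2N).
$$
The complex case follows from the real case applied to $\sqrt2\,[\operatorname{Re}Z\ \operatorname{Im}Z]$.

Thus G-1 fails with probability at most $4\exp(CnL^{-21}-cnL^{-4})$, and G-2 holds almost surely. In G-3 there are at most $(2en/u)^u\le e^{aL^4}$ choices of rows. Summing over these and over $s$ bounds the failure probability by $CL^4\exp(CaL^4-caL^5)$. Hence $\mathbb P(\Omega)\ge\frac12$.

Summation by parts extends G-3 to weights. If $w\in\mathbb C^r$ has $w_1=\dots=w_t$, and $w_{r+1}:=0$, then
$$
\Big\|\sum_lw_lz_lz_l^*-\Big(\sum_lw_l\Big)I\Big\|_2\le\epsilon\sum_{s=t}^rs\,|w_s-w_{s+1}| . \tag{9}
$$
When $w$ is non-negative and non-increasing, the right side equals $\epsilon\sum_lw_l$.

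On $\Omega$ we have $\kappa(A)\le K$, and the admissible matrices are
$$
X(E)=G(\Sigma-E)H^*,\qquad E\in\mathbb C^{r\times r}.
$$
Moreover, $(A-X(E))A^\dagger=GE\Sigma^{-1}G^\dagger$ and $A^\dagger(A-X(E))=(H^*)^\dagger\Sigma^{-1}EH^*$. Property G-1 therefore gives
$$
J(X(E);A)\ge(1-2\epsilon)\|E\|_\Sigma^2 . \tag{10}
$$

### 4.2. The probability of a fixed set of zeros

Write $G=[G'\ G'']$ and $H=[H'\ H'']$, where $G'$ and $H'$ have $t$ columns. Let $E^{\rm top}$ consist of the first $t$ rows of $E$, and $E^{\rm low}$ of the remaining rows.

**Definition 4.1.** A matrix $E$ is *cheap* if $\|E\|_\Sigma^2\le aL$. A column index $j$ is *good* for $E$ if $\|E^{\rm top}H_j^*\|^2\le t/(16L)$, where $H_j$ is the $j$-th row of $H$.

**Lemma 4.2.** *On $\Omega$, for each cheap $E$, fewer than $u$ columns fail to be good.*

*Proof.* Let $T$ be a set of $u$ columns. By (9),
$$
\|E^{\rm top}H_T^*\|_F^2\le\|E\Sigma^{-1}\|_F^2\,\|\Sigma H_T^*\|_2^2\le2aL\cdot4t<\frac{ut}{16L}.
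$$
So $T$ contains a good column. ∎

For an integer $d$ with $a/L\le d\le r$, put
$$
b=\min(d,aL),\qquad p=\Big\lceil\frac{an}{dL^2}\Big\rceil .
$$
Then
$$
a/L\le b\le u\le p\le n,\qquad pb\ge\frac{a^2n}{rL}\ge t^2L^2 . \tag{11}
$$

**Lemma 4.3.** *Let $S$ consist of $b$ positions in each of $p$ rows. Let $\mathcal B_S$ be the event that $\Omega$ holds and that there is a cheap $E$ with $X(E)|_S=0$ for which every column meeting $S$ is good. Then*
$$
\mathbb P(\mathcal B_S)\le\Big(\frac{Cd}{nL^5}\Big)^{pb}.
$$

*Proof.* Let $\mathcal I$ be the set of $p$ rows, and let $S_i$ be the set of columns used in row $i$. We condition on $G''$ and $H$, so that only $G'$ is random. We may assume that $H$ satisfies its part of G-3, since otherwise $\Omega$ fails. Orthogonality and distance in $\mathbb C^{r\times r}$ refer to $\|\cdot\|_\Sigma$.

*Step 1: few directions have a large effect on $S$.* We find a subspace $\mathcal W$, determined by $G''$ and $H$, such that $\dim\mathcal W\le2pb/L^2$ and, on $\Omega$,
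$$
\|(GDH^*)|_S\|^2\le ab\,\|D\|_\Sigma^2\qquad\text{for all }D\perp\mathcal W. \tag{12}
$$
In case (a), $r^3L^3\le a^3L^{30}R^{3/4}\le a^2n$. By (11), $r^2\le pb/L^2$, and we take $\mathcal W$ to be the whole space.

In case (b), let $s=\lfloor pb/(tL^2)\rfloor\ge t$, and define the linear map
$$
\mathcal TD=(G''D^{\rm low}H^*)|_S .
$$
Let $\mathcal W$ be spanned by the first $\lfloor pb/L^2\rfloor$ right singular vectors of $\mathcal T$ (all of them, if there are fewer), together with the matrix units at positions $(l,m)$ with $l\le t$ and $m\le s$. Let $D\perp\mathcal W$ and $\|D\|_\Sigma=1$.

To bound $\mathcal TD$, put $w_m=\Gamma^{-1}\min(1,t/m)$. Then $h_{lm}\le2\min(\sigma_l^2,\sigma_m^2)\le2w_lw_m$ for $l>t$, and $\sum_mw_m\le tL/\Gamma$. By (9), applied to single rows, the squared Hilbert–Schmidt norm of $\mathcal T$ is
$$
\sum_{(i,j)\in S}\ \sum_{l>t}\sum_mh_{lm}|G_{il}|^2|H_{jm}|^2\le\frac{8pb\,t^2L^2}{\Gamma^2}=8pb\,a^2L^{-20}.
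$$
Consequently $\|\mathcal TD\|^2\le8a^2L^{-18}\le ab/4$.

It remains to treat $D^{\rm top}$, whose first $s$ columns vanish. If $s\ge r$, there is nothing to do. Otherwise write $D^{\rm top}=Z\tilde\Sigma$, where $\tilde\Sigma=\operatorname{diag}(\min(\sigma_l,\sigma_{s+1}))$ and $\|Z\|_F^2\le2$. Since $\operatorname{tr}\tilde\Sigma^2\le2t^2/(\Gamma^2s)$, inequality (9) gives
$$
\|\tilde\Sigma H_{S_i}^*\|_2^2\le\frac{4t^2}{\Gamma^2s}.
$$
Splitting $\mathcal I$ into groups of at most $u$ rows, G-3 gives $\|G'_{\mathcal I}\|_2^2\le2t\lceil p/u\rceil\le4pL^6$. Using $s\ge pb/(2tL^2)$ and $a\le bL$, we obtain
$$
\|(G'D^{\rm top}H^*)|_S\|^2\le\frac{4t^2}{\Gamma^2s}\,\|G'_{\mathcal I}Z\|_F^2\le\frac{32\,p\,t^2L^6}{\Gamma^2s}\le\frac{64a^3}{bL^5}\le\frac{ab}4 .
$$
The triangle inequality now proves (12).

*Step 2: a net.* Let $\rho=aL\sqrt b$. Let $\mathcal E$ be the set of cheap $E$ for which all columns meeting $S$ are good. This set does not depend on $G$. Choose a maximal subset $\mathcal E_0\subseteq\mathcal E$ whose projections onto $\mathcal W$ are more than $\rho/(4n)$ apart. Comparing volumes gives
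$$
|\mathcal E_0|\le\Big(1+\frac{8n\sqrt{aL}}{\rho}\Big)^{2\dim\mathcal W}\le(9R)^{4pb/L^2}\le e^{pb}.
$$
On $\Omega$, every $D$ satisfies $\|GDH^*\|_F\le2n\|D\|_\Sigma$, because $h_{lm}\le1$. Suppose $E\in\mathcal E$ and $X(E)|_S=0$. Take $E_0\in\mathcal E_0$ whose projection is within $\rho/(4n)$ of that of $E$. Splitting $E-E_0$ along $\mathcal W$ and using (12), we get
$$
\|X(E_0)|_S\|\le2n\cdot\frac{\rho}{4n}+\sqrt{ab}\cdot2\sqrt{aL}\le\rho .
$$

*Step 3: a small-ball estimate.* Fix $E_0\in\mathcal E_0$. The entries of $X(E_0)$ in row $i$ and columns $S_i$ form the vector $G_i'B_i$ plus a constant vector, where
$$
B_i=(H'_{S_i})^*-E_0^{\rm top}H_{S_i}^*\in\mathbb C^{t\times b}.
$$
By G-3, all $b$ singular values of the first term are at least $\frac34\sqrt t$. The second term has squared Frobenius norm at most $bt/(16L)$, so at most $b/L$ of its singular values exceed $\frac14\sqrt t$. Thus at least $(1-1/L)b$ singular values of $B_i$ are at least $\frac12\sqrt t$.

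The rows $G_i'$ are independent. Hence $X(E_0)|_S$ is a complex Gaussian vector whose covariance has at least $N=\lceil(1-1/L)pb\rceil$ eigenvalues of size at least $t/4$. Its projection onto $N$ corresponding eigenvectors has density at most $(4/(\pi t))^N$. A ball of radius $\rho$ in $\mathbb C^N$ has volume $(\pi\rho^2)^N/N!$. Therefore
$$
\mathbb P\big(\|X(E_0)|_S\|\le\rho\big)\le\Big(\frac{4e\rho^2}{tN}\Big)^N\le\Big(\frac{8ea}{pL^7}\Big)^N\le x^N,\qquad x:=\frac{8ed}{nL^5}.
$$
Since $(RL^6)^{-1}\le x<1$, we have $x^{-1/L}\le e^2$, and so $x^N\le(e^2x)^{pb}$. A union bound over $\mathcal E_0$, followed by integration over $G''$ and $H$, completes the proof. ∎

### 4.3. Concentration of the zeros in rows and columns

**Lemma 4.4.** *There is an outcome in $\Omega$ such that, for every cheap $E$, at most $6an/L$ zeros of $X(E)$ lie outside its zero rows and zero columns.*

*Proof.* Fix $d$. Suppose that $\Omega$ holds and that, for some cheap $E$, there are $p$ rows of $X(E)$ each with at least $d$ zeros in good columns. Then at least $\binom db^p$ of the events $\mathcal B_S$ occur. There are $\binom np\binom nb^p$ sets $S$, and $\binom nb/\binom db\le(en/d)^b$. By Markov's inequality and Lemma 4.3, this has probability at most
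$$
\Big(C\,(en/p)^{1/b}L^{-5}\Big)^{pb}.
$$
We have $en/p\le edL^2/a$. If $b=d$, this is at most $eL^3$. If $b=aL$, its $b$-th root is at most $(eRL^2)^{1/L}\le e^2$. In either case the probability is at most $CL^{-2}$.

Apply this to the values $d=2^\nu\lceil a/L\rceil\le r$ with $\nu=0,1,\dots$. There are at most $2L$ of them. Since $\mathbb P(\Omega)\ge\frac12>C/L$, some outcome in $\Omega$ avoids all these events. Fix such an outcome and a cheap $E$.

By G-2, a non-zero row or column of $X(E)$ has fewer than $r$ zeros. By Lemma 4.2, the non-zero columns that are not good contain at most $ur\le an/L$ zeros.

Now count the zeros in good columns and non-zero rows. Rows with fewer than $\lceil a/L\rceil$ such zeros contribute at most $an/L$. For each of our values of $d$, at most $p-1<an/(dL^2)$ rows have a count in $[d,2d)$, and these contribute at most $2an/L^2$. The total is at most $(1+1+4)an/L$. ∎

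### 4.4. The cost of zero rows and columns

Define
$$
N_l=\sum_{m=1}^r\frac{\sigma_m^2}{\sigma_m^2+\sigma_l^2},\qquad \beta_l=\frac1{2N_l},\qquad \gamma=\sum_{l=1}^r\beta_l .
$$
The sequence $\beta_l$ is non-increasing and is constant for $l\le t$. Also $N_l\ge l/2$, so $\beta_l\le1/l$ and $\gamma\le1+\ln(r/t)\le L$.

For $l>t$,
$$
N_l\le t+l\int_0^\infty\frac{dx}{1+x^{2\alpha}}=t+\frac{l\,\vartheta}{\sin\vartheta}\le(t+l)\frac{\vartheta}{\sin\vartheta}.
$$
Summing over $t<l\le r$ gives
$$
\gamma\ge\frac{\sin\vartheta}{2\vartheta}\ln\frac r{3t}. \tag{13}
$$

**Lemma 4.5.** *On $\Omega$, suppose that the rows $\mathcal I$ and the columns $T$ of $X(E)$ vanish, where $q=|\mathcal I|+|T|\le a$. Then $\|E\|_\Sigma^2\ge q(\gamma-5)$.*

*Proof.* Let $x_l$ and $y_l$ be the columns of $G_{\mathcal I}$ and $H_T$. The hypothesis says that
$$
\sum_mE_{ml}x_m=\sigma_lx_l,\qquad \sum_lE_{ml}y_l^*=\sigma_my_m^* .
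$$
Define $W=W'+W''$, where
$$
W'_{ml}=\frac{\beta_l}{\sigma_l}\,x_m^*x_l,\qquad W''_{ml}=\frac{\beta_m}{\sigma_m}\,y_m^*y_l .
$$
Completing the square gives
$$
\|E\|_\Sigma^2\ge2\operatorname{Re}\sum_{m,l}E_{ml}\overline{W_{ml}}-\sum_{m,l}h_{ml}|W_{ml}|^2 . \tag{14}
$$
By the hypothesis and (9),
$$
\sum_{m,l}E_{ml}\overline{W_{ml}}=\sum_l\beta_l\big(\|x_l\|^2+\|y_l\|^2\big)\ge(1-\epsilon)q\gamma .
$$

For fixed $l$, the weights $h_{ml}$ are non-increasing in $m$, constant for $m\le t$, and sum to $\sigma_l^2/\beta_l$. Two applications of (9) give
$$
\sum_{m,l}h_{ml}|W'_{ml}|^2\le(1+\epsilon)\sum_l\beta_l\|x_l\|^2\le(1+\epsilon)^2|\mathcal I|\,\gamma .
$$
The same bound holds for $W''$ with $|T|$ in place of $|\mathcal I|$.

For the cross term, let $\zeta$ be a real random variable with density $\frac12\operatorname{sech}(\pi\zeta/2)$. Its characteristic function is $\operatorname{sech}$, and $\mathbb E\zeta^2=1$. Since $h_{ml}/(\sigma_m\sigma_l)=\operatorname{sech}\ln(\sigma_l/\sigma_m)$,
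$$
\sum_{m,l}h_{ml}W'_{ml}\overline{W''_{ml}}=\mathbb E\|Y_\zeta\|_F^2,\qquad Y_\zeta:=\sum_l\beta_l\sigma_l^{\mathrm i\zeta}x_ly_l^* .
$$
The matrix $Y_\zeta$ is an off-diagonal block of the matrix in (9), with $z_l=(x_l;y_l)$ and $w_l=\beta_l\sigma_l^{\mathrm i\zeta}$. For $s<r$,
$$
|w_s-w_{s+1}|\le\beta_s-\beta_{s+1}+\frac{|\zeta|}{s}\ln\frac{\sigma_s}{\sigma_{s+1}} .
$$
Hence $\|Y_\zeta\|_2\le\epsilon(\gamma+|\zeta|\ln K)\le1+|\zeta|$. The rank of $Y_\zeta$ is at most $q/2$, so $\mathbb E\|Y_\zeta\|_F^2\le2q$.

Substituting these estimates in (14), and using $\epsilon\gamma\le1/L$, we get
$$
\|E\|_\Sigma^2\ge q\big(2(1-\epsilon)\gamma-(1+\epsilon)^2\gamma-4\big)\ge q(\gamma-5).\qquad∎
$$

### 4.5. The lower bound

**Theorem 4.6.** *There is an absolute constant $C$ such that, for integers $1\le a\le n$ and $K\in[1,\infty]$,*
$$
M(n,an,K)\ge a\big(\Psi-C\ln(2+\Psi)\big),\qquad \Psi=\Psi(K,n/a).
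$$

*Proof.* If $Q$ is bounded by an absolute constant, so is $\Psi$, and the right side is negative for large $C$. If $\ln K>L^2$, replace $K$ by $e^{L^2}$. This does not increase $M$. It decreases $\Psi$ by at most $1$, by (3) and the inequality $1-\sin\vartheta/\vartheta\le\vartheta^2/6$. We may therefore make the assumptions of Section 4.1.

Take the outcome from Lemma 4.4, and let $X(E)$ have at least $an$ zeros. If $E$ is not cheap, then $\|E\|_\Sigma^2>aL\ge a\gamma$. If $E$ is cheap, the total number of zero rows and zero columns of $X(E)$ is at least $q=\lceil(1-6/L)a\rceil$, and Lemma 4.5 applies to $q$ of them. Since $\gamma\le L$, both alternatives give $\|E\|_\Sigma^2\ge a(\gamma-11)$. By (10),
$$
J_{an}(A)\ge a(\gamma-12).
$$

By (3) and (13), $\gamma\ge\Psi-\frac12\ln(3tQ/r)$. In case (a), $3tQ/r\le9$. In case (b), $3tQ/r\le6L^{30}$ and $L\le4\ln Q+1\le4\pi\Psi+1$. The claim follows in both cases. ∎

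Theorems 3.4 and 4.6 together prove (1).

## 5. A bound for very sparse outputs

The zero matrix has misfit at most $n$, so Theorem 3.4 gives no information when most entries are to vanish. The next bound is non-trivial for every $k<n^2$.

**Theorem 5.1.** *For every non-zero $A\in\mathbb C^{n\times n}$ and $1\le k\le n^2$, we have $J_k(A)\le\sqrt k$.*

*Proof.* We return to the notation of Section 2.1. If $k\ge r^2$, take $X=0$.

Otherwise, let $B$ be the $n^2\times r^2$ matrix with columns $\sqrt{h_{lm}}\operatorname{vec}(u_lv_m^*)$, where $u_l$ and $v_m$ are the columns of $U$ and $V$. Then $B^*B=\operatorname{diag}(h_{lm})$. Also $\operatorname{vec}A=Bz$, where $z$ is the indicator vector of $\Delta=\{(l,l):l\le r\}$. By (2), the least misfit with zeros on a set $S$ of $k$ positions is
$$
J_S=\min\{\|y\|^2:\ B_Sy=B_Sz\}.
$$
The determinant formula for a rank-one update gives
$$
\det\big(B_S(I+zz^*)B_S^*\big)=(1+J_S)\det(B_SB_S^*).
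$$
Both sides vanish if $B_S$ has dependent rows.

The sum of the principal $k\times k$ minors of a product is unchanged by cyclic permutation of the factors. Write $h_T=\prod_{(l,m)\in T}h_{lm}$ for a set $T$ of $k$ index pairs. Summing over $S$, with and without the term $zz^*$, gives
$$
\frac{\sum_SJ_S\det(B_SB_S^*)}{\sum_S\det(B_SB_S^*)}=\frac{\sum_Th_T\,|T\cap\Delta|}{\sum_Th_T}.
$$
Choose $T$ with probability proportional to $h_T$, and let $\pi_{lm}=\mathbb P((l,m)\in T)$. The last identity shows that $J_k(A)\le\sum_l\pi_{ll}$.

Exchanging two index pairs shows that a pair of larger weight has at least as large an inclusion probability. Since $h_{lm}\ge\min(h_{ll},h_{mm})$, we obtain $\pi_{lm}\ge\min(\pi_{ll},\pi_{mm})\ge\pi_{ll}\pi_{mm}$. Therefore
$$
k=\sum_{l,m}\pi_{lm}\ge\Big(\sum_l\pi_{ll}\Big)^2\ge J_k(A)^2 .\qquad∎
$$

**Remark 5.2.** With $N<n^2$ non-zeros allowed, Theorem 5.1 and (4) give, for every $K$,
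$$
n-\frac Nn\ \le\ M(n,n^2-N,K)\ \le\ n-\frac N{2n}.
$$
The worst-case improvement on the trivial value $n$ is thus within a factor of two of that for a Hadamard matrix.

## 6. Consequences and open cases

**Corollary 6.1.** *For $n\le k\le n^2$ and $K\in[1,\infty]$, the quantity $M(n,k,K)$ lies between two positive absolute multiples of*
$$
\frac kn\Big(1+\ln\min\Big(K,\frac{n^2}k\Big)\Big).
$$

*Proof.* The function $M$ is non-decreasing in $k$. Apply Theorem 3.4 with $a=\lceil k/n\rceil$ and Theorem 4.6 with $a=\lfloor k/n\rfloor$, and use (3). When the logarithm is bounded, use (4) for the lower bound instead. ∎

**Corollary 6.2.** *The supremum of $J_{an}(A)$ over non-singular $A\in\mathbb C^{n\times n}$ equals $M(n,an,\infty)$. As $R=n/a\to\infty$, it is $a\big(\frac12\ln R+O(\ln\ln R)\big)$.*

*Proof.* Let $A$ be singular, and let $U_2$ and $V_2$ be orthonormal bases of its left and right null-spaces. For $\delta>0$, the matrix $A_\delta=A+\delta U_2V_2^*$ is non-singular. Let $X_\delta$ attain $J_{an}(A_\delta)$, and write
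$$
X_\delta-A_\delta=P_\delta A_\delta=A_\delta P'_\delta .
$$
Then $\|P_\delta\|_F^2+\|P'_\delta\|_F^2=2J_{an}(A_\delta)\le2n$. Along some sequence $\delta\to0$, these matrices converge to limits $P$ and $P'$.

The limit $X=A+PA=A+AP'$ is admissible for $A$ and has at least $an$ zeros. Moreover,
$$
J(X;A)=\tfrac12\|PAA^\dagger\|_F^2+\tfrac12\|A^\dagger AP'\|_F^2\le\lim J_{an}(A_\delta).
$$
This proves the first statement, and (1) gives the second. ∎

Three cases remain open. We have not proved the lower bound in (1) for real matrices, since the exponent in the small-ball estimate of Lemma 4.3 uses complex entries. We have not proved it for non-singular matrices with a prescribed finite $K$. Finally, we do not know the exact constant when $k/n^2$ stays bounded away from zero.
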